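\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{xspace}
\usepackage{cite}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}

\newcommand{\defn}[1]{{\textit{\textbf{#1}}}}
\newcommand{\parhead}[1]{\smallskip\noindent{\textbf{#1.}\xspace}}
\newcommand{\critical}{Critical Deadline\xspace}
\newcommand{\guarded}{Guarded Reallocation\xspace}
\newcommand{\peak}{\widehat{H}}
\newcommand{\reall}{\mathit{reall}}

\begin{document}

\title{Dynamic Windows Scheduling with Hard Laxities and Unrestricted Arrivals and Departures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dynamic Windows Scheduling with Hard Laxities}
\institute{}
\maketitle

\begin{abstract}
In Windows Scheduling, a client of laxity $w$ must transmit at least once in every $w$ consecutive slots of its stay, and a channel carries one transmission per slot. The load $H_t$ is the sum of $1/w$ over the clients present in slot $t$. Known reallocation algorithms keep channel usage close to the load, but moving a client may delay it beyond its laxity. We determine the cost of never doing so. Our setting has deterministic online algorithms, arbitrary integer laxities, unannounced departures, and any number of arrivals and departures per slot.

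Against current load the answer is an integral inequality. Let $f$ be positive and nondecreasing. If $\int_0^\infty du/f(u)>1$, then $f(H_t)$ channels do not suffice, even with free reallocation. If the integral is at most $1$ and $f$ is log-concave, then $\lceil f(H_t)\rceil$ channels suffice with free reallocation. Moreover, $f(H_t)+O(1)$ channels suffice if and only if the integral is finite, and then $15$ amortized reallocations per client are enough. For loads bounded by a known $H\ge1$, the optimal worst-case value of the objective function of Farach-Colton, Leal, Mosteiro and Thraves is $\ln H+O(1)$.

Against peak load $H$, exactly $\lceil eH\rceil$ channels are necessary and sufficient with free reallocation. In particular, the dynamic density threshold of one channel is $1/e$. For $H\ge2^{15}$, the same $\lceil eH\rceil$ channels suffice with $O(1)$ amortized reallocations per client.
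\end{abstract}

\keywords{Windows Scheduling, Reallocation Algorithms, Pinwheel Scheduling, Online Algorithms}

\section{Introduction}

This paper is about the dynamic version of Windows Scheduling (WS)~\cite{BL03,BLT07,CW04,FLMT14}. Clients join and leave a system of slotted channels. A client of laxity $w$ needs a transmission in every $w$ consecutive slots of its stay, so it contributes $1/w$ to the load. For a fixed set of clients, the load essentially determines the number of channels needed~\cite{BL03}. The question is how many channels a given load requires when the set of clients keeps changing.

Farach-Colton, Leal, Mosteiro and Thraves~\cite{FLMT14} posed a demanding form of this question. They compare channel usage with the \emph{current} load rather than the \emph{peak} load, and they allow clients to change channel at unit cost. For laxities that are powers of $2$, their algorithm stays within a logarithmic additive term of the optimum with $O(1)$ amortized reallocations. They view the problem as a trade-off. At one end of it reallocation is free, and an optimal static schedule can be installed after every event.

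There is a difficulty at that end. A client that is moved has already been waiting, and the new schedule need not serve it in time. Thus a sequence of correct static schedules need not be a correct schedule. Halper, Mosteiro, Rossikova and Wong~\cite{HMRW19} point this out. They observe that an adversary can force either a stretched laxity or suboptimal usage, and they choose to let laxities stretch. How many channels the other choice requires was left undetermined.

We answer that question for deterministic online algorithms, when departures are unannounced and the number of events in a slot is unrestricted. In this setting no constant ratio against current load is possible, even with free reallocation. What is possible is governed by the inequality
\begin{equation}\label{eq:kraft}
\int_0^\infty\frac{du}{f(u)}\le1,
\end{equation}
where $f(u)$ is the number of channels allowed at load $u$. The inequality is necessary for every nondecreasing $f$. If $f$ is also log-concave, it is sufficient up to rounding. Against peak load, the same algorithm attains the optimal ratio, which is $e$.

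We then show that unlimited reallocation is hardly needed. A constant number of reallocations per client attains every feasible growth rate of $f$, up to an additive constant. It also attains the exact peak-load bound once the peak load exceeds an absolute constant.

Section~\ref{relwork} reviews earlier work, Section~\ref{model} defines the model, and Section~\ref{results} lists the results. Section~\ref{critical} gives an algorithm that decides when clients transmit. Section~\ref{guarded} adds a choice of channels with few reallocations. The lower bounds are in Section~\ref{lower}.

\section{Related Work}
\label{relwork}

For a fixed set of clients of load $H$, Bar-Noy and Ladner~\cite{BL03} gave a schedule on $H+O(\ln H)$ channels. Bar-Noy, Ladner and Tamir~\cite{BLT07} obtained $H+O(\sqrt H)$ online when clients never leave. The one-channel problem is known as pinwheel scheduling. Kawamura~\cite{Kaw24} proved that every static instance of load at most $5/6$ fits on one channel, which is best possible. The static decision problem was recently shown to be NP-hard~\cite{KM26} and PSPACE-complete~\cite{FKM26}.

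Departures were introduced by Chan and Wong~\cite{CW04}, who gave a $5$-competitive algorithm for the peak number of channels. Yu et al.~\cite{Yu13} lowered the ratio to $3.0913$. As described in~\cite{HMRW19}, the rearrangements of~\cite{CW04} involve a transition delay, whereas our model permits no delay. The model matters here. For large laxities, the ratios quoted in~\cite{FLMT14} for these two papers are below $e$, and Theorem~\ref{thm:lowpeak} rules out such ratios to the peak load in our model. We therefore do not compare constants with them.

The closest papers are~\cite{FLMT14} and~\cite{HMRW19}. We take the cost model, the comparison with current load, and the objective function from the first. The second adds bandwidths and weighted reallocation costs, and identifies the conflict that we quantify. Neither guarantees laxities across reallocations.

Related conflicts appear in real-time admission control. Synthetic utilization bounds generally keep charging for a task until its deadline~\cite{ASL04}, and special tests have been designed for reusing the bandwidth of a task that has just left~\cite{CA21}. In WS a client stops counting as soon as it leaves.

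The ratio $e$ is also optimal for online machine minimization with unit jobs~\cite{BKP07,DMPY14}. Our peak-load lower bound borrows from that problem the use of a common deadline and of the inequality $\ln v\le v/e$. The upper bounds of~\cite{BKP07,DMPY14} do not apply directly. They compare with the offline optimum of a given set of jobs, while in WS every transmission creates the next job, and the load does not bound that optimum. Our current-load lower bound adapts the harmonic adversary of cup games~\cite{DS87,ABF03}, which abandons each cup that has been served.

The timetable of Section~\ref{guarded} is assembled from known ideas. These are the broadcast trees and the rounding to periods $q2^k$ of~\cite{BL03,BLT07}, and a redundant binary counter. Constant amortized cost for maintaining dyadic allocations is also known~\cite{FKK07}. We include a proof of the version that we need.

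\section{Model}
\label{model}

Time consists of slots $1,2,\dots$. Client $c_i$ has an integer \defn{laxity} $w_i\ge1$ and is \defn{active} during an interval of slots. At the start of a slot, the algorithm learns which clients have just left, and which have arrived and with what laxities. It then chooses the active clients that transmit in this slot, at most one per channel. Algorithms are deterministic. We assume that the first client arrives in slot $1$.

\begin{definition}
An algorithm is \defn{valid} if, on every input under consideration, each client $c_i$ transmits at least once in every $w_i$ consecutive slots in which it is active.
\end{definition}

This is the requirement with which~\cite{FLMT14} introduces the problem. The formal conditions there allow one extra slot before a client's first transmission. Our algorithms do not use this slot, and our lower bounds allow it.

The \defn{load} in slot $t$ is $H_t=\sum1/w_i$, summed over the active clients. The \defn{peak load} is $\peak_t=\max_{s\le t}H_s$. An \defn{event} is an arrival or a departure. Any finite number of events may occur in a slot. In the terminology of~\cite{FLMT14}, several rounds may fall in the same slot. Let $n_t$ be the number of arrivals and $r_t$ the number of events revealed up to slot $t$, so that $n_t\le r_t\le2n_t$.

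A channel is \defn{in use} in a slot if it carries a transmission or is reserved for an active client. Let $R_t$ be the number of channels in use in slot $t$. Our lower bounds count only channels that carry a transmission. A \defn{reallocation} is a pair of consecutive transmissions of one client on different channels, and $\reall_t$ is the number of reallocations up to slot $t$. The \defn{objective function} of~\cite{FLMT14}, evaluated in a slot with $H_t>0$, is
\begin{equation}\label{eq:objective}
\frac{\reall_t}{r_t}+\frac{R_t}{\lceil H_t\rceil}.
\end{equation}

A \defn{rule} is a nondecreasing function $f:[0,\infty)\to(0,\infty)$. It is \defn{log-concave} if $\ln f$ is concave.

\section{Our Contributions}
\label{results}

All results concern valid algorithms in the model above.

\begin{itemize}
\item \emph{Current load.} If a rule $f$ violates~\eqref{eq:kraft}, no algorithm guarantees $R_t\le f(H_t)$ (Theorem~\ref{thm:lowcurrent}). If $f$ is log-concave and satisfies~\eqref{eq:kraft}, our \critical algorithm guarantees $R_t\le\lceil f(H_t)\rceil$ (Corollary~\ref{cor:current}). Both statements allow unlimited reallocation. Two rules that meet~\eqref{eq:kraft} with equality are $(u+1)^2$ and $(u+e)\ln^2(u+e)$.

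\item \emph{Peak load.} \critical guarantees $R_t\le\lceil e\peak_t\rceil$ without knowing the peak in advance (Corollary~\ref{cor:peak}). For every $H>0$, fewer than $\lceil eH\rceil$ channels fail on some input of peak load at most $H$ (Theorem~\ref{thm:lowpeak}). So the static one-channel threshold $5/6$ becomes exactly $1/e$.

\item \emph{Reallocations.} Our \guarded algorithm guarantees $R_t\le f(H_t)+C_f$ and $\reall_t\le15n_t$ for every rule with $\int_0^\infty du/f(u)<\infty$. For all other rules, even $O(f(H_t))$ channels with unlimited reallocation are impossible. With other parameters, it guarantees $R_t\le\lceil e\max\{\peak_t,2^{15}\}\rceil$ and $\reall_t=O(n_t)$ (Theorems~\ref{thm:guarded} and~\ref{thm:lowcurrent}).

\item \emph{The objective function.} If the load is bounded by a known $H\ge1$, the optimal worst-case value of~\eqref{eq:objective} lies between $\ln(H+1)$ and $\ln H+26$ (Corollary~\ref{cor:objective}).
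\end{itemize}

In both lower bounds, every client leaves immediately after its first transmission. These inputs have several events per slot and depend on the algorithm's choices. We claim no lower bound for inputs with few events per slot, or for randomized algorithms that may exceed their channel bound with small probability. The constants $15$, $26$ and $2^{15}$ are not optimized.

\section{\critical Algorithm}
\label{critical}

In this section reallocation is free. We only decide who transmits, and we put those clients on the lowest-numbered channels.

\parhead{Requests}
Each active client has one pending \defn{request} for its next transmission. A request $j$ inherits the laxity $w_j$ of its client. Its \defn{release} $a_j$ is the slot of the client's previous transmission. For a client's first request, $a_j$ is the slot before its arrival. The request is pending from slot $a_j+1$ until it is served or the client leaves. Its \defn{deadline} is $a_j+w_j$. Validity means that every request still pending in its deadline slot is served in that slot.

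We order requests by release, breaking ties by a fixed order of the clients, and we call earlier requests \defn{older}. For a set $X$ of requests, let $X^-$ be $X$ without its oldest member, with $\emptyset^-=\emptyset$. Let $X_D$ be the set of members of $X$ with deadline at most $D$. We write $X_D^-$ for $(X_D)^-$. Note that $X\subseteq Y$ implies $X^-\subseteq Y^-$.

\parhead{The Potential}
The algorithm is parameterized by rules $g_1\le g_2\le\cdots$, where $g_s$ may depend on the input up to slot $s$. Define
\[
\psi_s(u)=\exp\Big(\int_0^u\frac{dv}{g_s(v)}\Big),\qquad
X(s)=\sum_{j\in X:\ a_j<s}\frac1{w_j},\qquad
\Phi_t(X)=\sum_{s=1}^t\psi_s(X(s)).
\]
The potential $\Phi_t$ is monotone under inclusion, and $\Phi_t(\emptyset)=t$. If $0\le a\le t$ and every release in $X$ is at least $a$, then
\begin{equation}\label{eq:split}
\Phi_t(X)=a+\sum_{s=a+1}^t\psi_s(X(s)).
\end{equation}
In slot $t$, an integer $D\ge t$ is \defn{critical} for a set $P$ of requests if
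\[
P_D\ne\emptyset\qquad\text{and}\qquad\Phi_t(P_D^-)\ge D.
\]
Only finitely many integers can be critical. Algorithm~\ref{alg:critical} serves requests until none is.

Informally, $\Phi_t(X)-t$ is the time that must be kept in hand for $X$. Suppose that all $\psi_s$ equal $\psi$, and consider a batch of load $u$ and large laxity $w$. The algorithm starts serving it at age about $w/\psi(u)$. For the parameters of Corollary~\ref{cor:current}, this leaves $w\int_0^u dv/f(v)$ slots. That is just the time needed to finish the batch if every served client leaves and the allowance $f$ shrinks accordingly. The proof shows that serving the oldest request under the smallest critical deadline makes enough progress for all deadlines at once.

\begin{algorithm}[t]
\caption{\critical, slot $t$.}
\label{alg:critical}
\DontPrintSemicolon
$P\leftarrow$ the requests pending in slot $t$\;
\While{some integer $D\ge t$ is critical for $P$}{
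  $D_0\leftarrow$ the smallest critical integer\;
  select the oldest request of $P_{D_0}$ and remove it from $P$\;
}
serve all selected requests\;
\end{algorithm}

The following theorem allows extra transmissions, which Section~\ref{guarded} will use.

\begin{theorem}
\label{thm:critical}
Suppose that in every slot we serve the requests selected by Algorithm~\ref{alg:critical}, together with an arbitrary set of other pending requests. Then the schedule is valid, and at most $\lceil g_t(H_t)\psi_t(H_t)\rceil$ requests are selected in slot $t$. Moreover, for each request $j$ selected in slot $t$, there is a set $Y$ of requests pending in slot $t$, all younger than $j$, such that
\begin{equation}\label{eq:witness}
\sum_{s=a_j+1}^t\psi_s(Y(s))\ge w_j.
\end{equation}
\end{theorem}

\begin{proof}
As long as $P$ contains a request with deadline $t$, the integer $t$ is critical, because $\Phi_t\ge t$. Hence every such request is selected, and the schedule is valid.

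When $j$ is selected, take $Y=P_{D_0}^-$. Then $\Phi_t(Y)\ge D_0\ge a_j+w_j$, and~\eqref{eq:split} gives~\eqref{eq:witness}.

To count the selections, we bound the potential at the start of the loop and its decrease in each iteration. Put $\gamma=g_t(H_t)$.

\begin{lemma}
\label{lem:growth}
At the start of the loop in slot $t$, every integer $D\ge t$ satisfies $\Phi_t(P_D^-)<D+\psi_t(H_t)$.
\end{lemma}
\begin{proof}
The term $s=t$ of the potential is at most $\psi_t(H_t)$. This settles the case $t=1$. For $t>1$ it remains to show that $\Phi_{t-1}(P_D^-)<D$.

Let $P'$ be the set left by the loop in slot $t-1$. It contains every request of $P$ with release below $t-1$, and only such requests contribute to $\Phi_{t-1}$. If such a request lies in $P_D^-$, then $P_D$ contains an older one. Both lie in $P'_D$, so the younger lies in $(P'_D)^-$. Therefore $\Phi_{t-1}(P_D^-)\le\Phi_{t-1}((P'_D)^-)$.

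If $P'_D$ is empty, the right side is $t-1<D$. Otherwise it is below $D$ because $D$ was not critical when that loop ended.
\qed\end{proof}

\begin{lemma}
\label{lem:drop}
Suppose that an iteration in slot $t$ changes $P$ to $\widetilde P$, and that $D$ is critical for $\widetilde P$. Then $D$ is critical for $P$, and $\Phi_t(\widetilde P_D^-)\le\Phi_t(P_D^-)-1/\gamma$.
\end{lemma}
\begin{proof}
The first claim follows from monotonicity. Hence $D\ge D_0$, and the selected request $j$ belongs to $P_D$. Let $X=\widetilde P_D^-$. We show that $P_D^-=X\cup\{i\}$ for a request $i\notin X$ with
\begin{equation}\label{eq:paid}
\sum_{s=a_i+1}^t\psi_s(X(s))\ge w_i.
\end{equation}

Suppose first that $j$ is not the oldest request of $P_D$. Then $i=j$. The set $Y=P_{D_0}^-$ consists of members of $P_D$ younger than $j$, so $Y\subseteq X$. Thus~\eqref{eq:paid} follows from~\eqref{eq:witness}.

Suppose next that $j$ is the oldest request of $P_D$. Then $P_D^-=\widetilde P_D$, which is nonempty, and $i$ is its oldest member. Since $D$ is critical for $\widetilde P$, we have $\Phi_t(X)\ge D\ge a_i+w_i$. Thus~\eqref{eq:paid} follows from~\eqref{eq:split}.

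Now let $a_i<s\le t$. The requests of $X\cup\{i\}$ belong to distinct clients active in slot $t$, so $X(s)+1/w_i\le H_t$. On $[0,H_t]$ we have $g_s\le g_t\le\gamma$. Consequently,
\[
\psi_s\big(X(s)+1/w_i\big)\ \ge\ \psi_s(X(s))\,e^{1/(\gamma w_i)}\ \ge\ \psi_s(X(s))+\frac{\psi_s(X(s))}{\gamma w_i}.
\]
Summing over these $s$ and using~\eqref{eq:paid} gives $\Phi_t(X\cup\{i\})-\Phi_t(X)\ge1/\gamma$.
\qed\end{proof}

Suppose that some $D$ is critical after $k$ iterations. Apply Lemma~\ref{lem:drop} to these iterations in reverse order, and then apply Lemma~\ref{lem:growth}. We get $D<D+\psi_t(H_t)-k/\gamma$, that is, $k<\gamma\psi_t(H_t)$. So the loop ends after at most $\lceil\gamma\psi_t(H_t)\rceil$ iterations.
\qed\end{proof}

Two choices of the parameters give the upper bounds for free reallocation.

\begin{corollary}
\label{cor:current}
For every log-concave rule $f$ satisfying~\eqref{eq:kraft}, there is a valid algorithm with $R_t\le\lceil f(H_t)\rceil$ in every slot.
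\end{corollary}
\begin{proof}
Let $S(u)=1-\int_0^u dv/f(v)$. Then $S(u)>0$ for all $u$, and $S(\infty)\ge0$. Put
\[
g(u)=f(u)S(u)=S(\infty)f(u)+\int_0^\infty\frac{f(u)}{f(u+v)}\,dv.
\]
By log-concavity, each ratio $f(u)/f(u+v)$ is nondecreasing in $u$. So $g$ is a rule, and we take $g_t=g$ for all $t$. Since $1/g=-S'/S$ on $(0,\infty)$, we have $\psi_t=1/S$. Hence $g_t\psi_t=f$.
\qed\end{proof}

\begin{corollary}
\label{cor:peak}
There is a valid algorithm with $R_t\le\lceil e\peak_t\rceil$ in every slot. In particular, one channel suffices if the load never exceeds $1/e$.
\end{corollary}
\begin{proof}
Let $g_t$ be the constant function $\peak_t$. Then $\psi_t(H_t)=e^{H_t/\peak_t}\le e$.
\qed\end{proof}

\section{\guarded}
\label{guarded}

\critical may put a client on a new channel at every transmission. To avoid this, we run it as a guard over a periodic timetable. The timetable serves clients more often than they require, and it is updated without regard to deadlines. The guard overrides it when necessary. An override may cancel other transmissions and so cause further overrides. The analysis shows that this feedback dies out.

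\parhead{The Timetable}
A \defn{seat} of period $p$ is a channel together with a residue class of slots modulo $p$. A \defn{timetable} gives each active client a seat, so that seats on the same channel are disjoint. A channel is reserved while it holds a seat. Let $B_t$ be the number of reserved channels in slot $t$.

\begin{lemma}
\label{lem:timetable}
For every real $\kappa\ge1$ and integer $Q\ge1$, a timetable can be maintained online so that each client $c_i$ has a fixed period $p_i\le\lceil w_i/\kappa\rceil$, at most $3n_t$ seat changes occur up to slot $t$, and
\[
B_t\le(1+1/Q)\,\kappa H_t+2Q.
\]
\end{lemma}
\begin{proof}
Let $\tau=\lceil w_i/\kappa\rceil$. If $\tau<2Q$, put $p_i=\tau$. Otherwise choose the integer $d$ with $Q2^d\le\tau<Q2^{d+1}$, and round $\tau$ down to a multiple $p_i$ of $2^d$. In both cases $1/p_i\le(1+1/Q)\kappa/w_i$, and $p_i=q2^k$ with $q$ odd and $q<2Q$. We call $q$ the family of the client and $k$ its level. The $Q$ families use separate channels. Fix a family, and let $L$ be the sum of $1/p_i$ over its active clients. It suffices to seat it on at most $L+2$ channels.

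We lay the family out on the positive real line. Level $k$ occupies an interval $[\alpha_k,\beta_k)$ whose ends are multiples of $2^{-k}$. The interval consists of one cell of length $2^{-k}$ for each client of that level. Higher levels lie further left, and we keep each gap
\[
b_k=2^{k+1}(\alpha_k-\beta_{k+1})
\]
in $\{0,1,2\}$. Initially $\alpha_k=\beta_k=2^{-k}$ for all $k\ge0$, so all gaps are $1$.

Events are processed one at a time. An arrival takes a new cell at the right end of its level. After a departure, the rightmost client of the level fills the hole, if there is one. In either case $\beta_k$ moves by one cell, and if $k\ge1$ then $b_{k-1}$ changes by $1$. If $b_{k-1}$ becomes $-1$ or $3$, we shift level $k-1$ by one cell, to the right or to the left respectively. This restores $b_{k-1}=1$ and moves at most one client, from one end of the level to the other. It also moves $\beta_{k-1}$ by one cell, so we continue in the same way with the next lower level, if any.

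Each shift resets to $1$ a gap that was $0$ or $2$ before the event. Each event moves at most one gap away from $1$ without resetting it. So there are at most as many shifts as events. Over all families, shifts move at most $2n_t$ clients, and filling holes moves at most $n_t$.

To turn cells into seats, consider the cell $[v+z2^{-k},v+(z+1)2^{-k})$, where $v$ and $z$ are integers and $0\le z<2^k$. Let $\bar z$ be the reversal of the $k$-bit representation of $z$. The seat is on the family's channel number $\lfloor v/q\rfloor$, in the slots congruent to $(v\bmod q)+q\bar z$ modulo $q2^k$. Cells with different $v$ differ in channel or in residue modulo $q$. Disjoint cells with the same $v$ differ in a leading binary digit that both specify. Their values $\bar z$ then differ in a low-order bit that both specify, so their seats are disjoint.

All cells lie in $[0,\beta_0)$. They have total length $qL$, and the gaps have total length at most $\sum_{k\ge0}2^{-k}=2$. Since $\beta_0$ is an integer and $\beta_0\le qL+2$, the family needs at most $\lceil\beta_0/q\rceil\le L+2$ channels.

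Finally, after the events of a slot, we release the physical channels of those family channels that hold no seat. Each newly occupied family channel then takes the lowest-numbered free physical channel. This changes no other seat.
\qed\end{proof}

\parhead{The Guard}
Algorithm~\ref{alg:guarded} has the parameters $g_t$, $\kappa$ and $Q$, and an integer budget $M_t$ for each slot. Whenever $H_t>0$, we require
\begin{equation}\label{eq:budget}
M_t\ge g_t(H_t)\psi_t(H_t)\qquad\text{and}\qquad B_t\le\theta M_t,
\end{equation}
where $\theta<1$ is a constant. When $H_t=0$, no channel is in use.

\begin{algorithm}[t]
\caption{\guarded, slot $t$.}
\label{alg:guarded}
\DontPrintSemicolon
update the timetable of Lemma~\ref{lem:timetable}\;
$T\leftarrow$ the clients whose seat contains slot $t$\;
$K\leftarrow$ the clients whose requests Algorithm~\ref{alg:critical} selects\;
serve all of $K$, and as many of $T\setminus K$ as a total of $M_t$ transmissions permits\;
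put each served client of $T$ on the channel of its seat\;
put the clients of $K\setminus T$ on idle reserved channels while there are any, and then on the lowest-numbered free channels\;
\end{algorithm}

\begin{theorem}
\label{thm:guarded}
With suitable parameters, \guarded is valid and gives any one of the following guarantees in every slot $t$.
\begin{enumerate}
\item[(a)] For a rule $f$ with $\int_0^\infty du/f(u)<\infty$, it gives $R_t\le f(H_t)+C_f$ and $\reall_t\le15n_t$. The constant $C_f$ depends only on $f$.
\item[(b)] If the load is bounded by a known $H\ge1$, it gives $R_t\le(\ln H+11)\lceil H_t\rceil$ and $\reall_t\le15n_t$.
\item[(c)] Up to slot $t$ it uses only the first $\lceil e\max\{\peak_t,2^{15}\}\rceil$ channels, and $\reall_t\le2103\,n_t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume~\eqref{eq:budget}. By Theorem~\ref{thm:critical}, $|K|\le M_t$ and the schedule is valid. The number of channels in use is the larger of $B_t$ and the number of transmissions, so $R_t\le M_t$. If $M_t$ is nondecreasing, only the first $M_t$ channels are used up to slot $t$, because we always open the lowest free one.

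Call a transmission by a client of $K\setminus T$ a \defn{rescue}. A client of $T$ that is not served suffers a \defn{miss}. A rescue of request $j$ in slot $t$ is \defn{early} if $t-a_j<w_j/\kappa$. Let $E_t$ be the number of early rescues up to slot $t$.

\begin{lemma}
\label{lem:feedback}
Under~\eqref{eq:budget}, $\reall_t\le3n_t+2(E_t+3n_t)/(1-\theta)$.
\end{lemma}
\begin{proof}
Consider a slot $s$ with $x$ rescues. We have $x\le M_s$ and $|T|\le B_s\le\theta M_s$. So the number of misses in this slot is
\[
\max\{0,\ x+|T|-M_s\}\le\max\{0,\ x-(1-\theta)M_s\}\le\theta x.
\]
Hence, if there are $\rho$ rescues up to slot $t$, there are at most $\theta\rho$ misses.

Now consider a rescue of request $j$ in slot $s$ that is not early. The request was pending in at least $\lceil w_j/\kappa\rceil$ consecutive slots, which cover a full period of its client. If the client had the same seat throughout, one of these slots belonged to that seat. That slot is not $s$, since the transmission is a rescue. So the client suffered a miss in it.

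We can therefore charge the rescue to a miss or a seat change of its client while $j$ was pending. Different requests of one client are pending at different times, so nothing is charged twice. This gives $\rho\le E_t+3n_t+\theta\rho$.

If two consecutive transmissions of a client use different channels, then one of them is a rescue or the seat changed between them. Thus $\reall_t\le2\rho+3n_t$, and the lemma follows.
\qed\end{proof}

The requests counted by $Y(s)$ in~\eqref{eq:witness} were all pending in slot $s$, so $Y(s)\le H_s$. Hence, if $\psi_s(H_s)\le\kappa$ for all $s$, then~\eqref{eq:witness} gives $w_j\le\kappa(t-a_j)$, and no rescue is early. If also $\theta=1/2$, Lemma~\ref{lem:feedback} gives $\reall_t\le15n_t$. We arrange both conditions in parts (a) and (b).

\parhead{Part (a)}
Since $u/(2f(u))\le\int_{u/2}^u dv/f(v)\to0$, we have $f(u)/u\to\infty$. By dominated convergence, $\int_0^\infty du/(f(u)+C)\to0$ as $C\to\infty$. Choose $C$ so that this integral is at most $1/e$ and $f(u)+C\ge4eu+4$ for all $u\ge0$. Take
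\[
g_t=(f+C)/e,\qquad\kappa=e,\qquad Q=1,\qquad M_t=\lceil f(H_t)+C\rceil.
\]
Then $\psi_t\le e$, so $g_t(H_t)\psi_t(H_t)\le M_t$. Also $B_t\le2eH_t+2\le M_t/2$. This proves (a) with $C_f=C+1$.

\parhead{Part (b)}
Let $G=\ln H+8$ and $c=Ge^{1/G}$. Then $8\le c\le G+2$. For every $t$, let $g_t$ be the function $g$ given by
\[
g(u)=G\quad(0\le u\le1),\qquad g(u)=u(G-\ln u)\quad(1\le u\le H),
\]
and constant beyond $H$. It is nondecreasing because $G-\ln u\ge8$ on $[1,H]$.

Integration gives $\psi_t(u)=e^{u/G}$ on $[0,1]$ and $\psi_t(u)=c/(G-\ln u)$ on $[1,H]$. Hence, on $[0,H]$, we have $g(u)\psi_t(u)\le c\max\{1,u\}$ and $\psi_t(u)\le c/8$. Take $\kappa=c/8$, $Q=1$ and $M_t=\lceil c\rceil\lceil H_t\rceil$. For $H_t>0$ we get $B_t\le cH_t/4+2\le M_t/2$. Since $\lceil c\rceil\le\ln H+11$, this proves (b).

\parhead{Part (c)}
Let $h_t=\max\{\peak_t,2^{15}\}$, let $g_t$ be the constant function $h_t$, and take
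\[
\kappa=8/3,\qquad Q=128,\qquad M_t=\lceil eh_t\rceil.
\]
Then $\psi_t(H_t)\le e$ and $M_t\le3h_t$. Also $B_t\le\frac{43}{16}H_t+256\le2.7h_t$. So~\eqref{eq:budget} holds with $\theta=149/150$.

To leave spare channels we had to take $\kappa<e$, so early rescues can now occur. The next lemma shows that they need a burst of releases too dense to come from transmissions alone.

\begin{lemma}
\label{lem:early}
With the parameters of part (c), $E_t\le4n_t$.
\end{lemma}
\begin{proof}
Consider an early rescue in a slot $t'\le t$. Let its request have release $a$ and laxity $w$, let $Y$ be its set from~\eqref{eq:witness}, and put $A=t'-a$. Then
\[
\frac{8A}3<w\le\sum_{s=a+1}^{t'}e^{Y(s)/h_s}\le eA.
\]
Since $A$ and $w$ are integers, $8A+1\le3w\le3eA$, which forces $A\ge7$. Put $\ell=\lfloor A/7\rfloor$, so that $\ell\ge A/13$.

Suppose that $Y(s)\le2h_s/3$ for all $s$ with $a<s\le a+\ell$. Then the sum above is at most
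\[
eA-(e-e^{2/3})A/13<2.66A<8A/3,
\]
a contradiction. So $Y(s)>2h_s/3$ for some $s$ with $a<s\le a+\ell$.

Each request counted by $Y(s)$ has its release in $[a,s-1]$ and is still pending in slot $t'$. By validity, its laxity is at least $t'-s+1>A-\ell\ge6\ell$. Hence more than $4\ell h_s$ requests have their release in $[a,s-1]$. This interval has at most $\ell$ slots, so at most $3\ell h_s$ of the requests released in it follow a transmission. Therefore at least a quarter of all requests released in $[a,s-1]$ are first requests. Their clients have arrived by slot $t$.

We have attached to each early rescue an interval with this property, starting at the release of the rescued request. Choose an early rescue with the smallest release, keep its interval, discard all early rescues whose release lies in it, and repeat. The kept intervals are disjoint and contain the releases of all early rescues. At most $4n_t$ requests are released in them.
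\qed\end{proof}

Lemmas~\ref{lem:feedback} and~\ref{lem:early} give $\reall_t\le3n_t+2\cdot150\cdot7n_t=2103\,n_t$. This proves (c).
\qed\end{proof}

Together with the first lower bound of the next section, part (b) determines the objective function up to an additive constant.

\begin{corollary}
\label{cor:objective}
Let $H\ge1$, and consider the inputs whose load never exceeds $H$. The infimum, over valid algorithms, of the supremum of~\eqref{eq:objective} over inputs and slots lies between $\ln(H+1)$ and $\ln H+26$.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:guarded}(b) and $n_t\le r_t$. For the lower bound, let $0<c<\ln(H+1)$. The rule $f(u)=c(u+1)$ has $\int_0^H du/f(u)>1$. By Theorem~\ref{thm:lowcurrent}, some slot of some input has more than $c(H_t+1)\ge c\lceil H_t\rceil$ transmissions.
\qed\end{proof}

\section{Lower Bounds}
\label{lower}

In this section reallocation is free, and the algorithm may know the bound $H$ on the load. Every client stays until its first transmission and then leaves. We allow that transmission in any of the client's first $w+1$ slots, where $w$ is its laxity.

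\parhead{Current Load}
The first input is a single batch. Each transmission lowers the load, and with it the number of channels allowed for the clients still waiting.

\begin{theorem}
\label{thm:lowcurrent}
Let $f$ be a rule and let $H>0$ satisfy $\int_0^H du/f(u)>1$. For every valid algorithm there is an input of peak load at most $H$ on which some slot $t$ has more than $f(H_t)$ transmissions. All clients of this input have the same laxity, which is a power of $2$.
\end{theorem}
\begin{proof}
Let $W$ be a large power of $2$, and let $\lfloor HW\rfloor$ clients of laxity $W$ arrive in slot $1$. By validity, $H_{W+2}=0$. Suppose that every slot $t$ has at most $f(H_t)$ transmissions, and put $\mu=f(H)$. Then
\[
0\le H_t-H_{t+1}\le f(H_t)/W\le\mu/W.
\]
For $u\in[H_{t+1},H_t]$ we therefore have $f(u+\mu/W)\ge f(H_t)$, and so
\[
\int_{H_{t+1}}^{H_t}\frac{du}{f(u+\mu/W)}\le\frac{H_t-H_{t+1}}{f(H_t)}\le\frac1W.
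\]
Summing over $t=1,\dots,W+1$ gives
\[
\int_{\mu/W}^{H_1+\mu/W}\frac{du}{f(u)}\le1+\frac1W.
\]
As $W\to\infty$, the left side tends to $\int_0^H du/f(u)>1$. This is a contradiction for large $W$.
\qed\end{proof}

Every rule that violates~\eqref{eq:kraft} satisfies the hypothesis for some finite $H$. If the integral of $1/f$ diverges, so does that of $1/(Cf)$ for every constant $C$. Since $f\ge f(0)>0$, this excludes every guarantee of the form $O(f(H_t))+O(1)$. For example, $O((H_t+1)\ln(H_t+2))$ channels do not suffice.

The effect already appears at small loads. Since $\frac12+\frac13+\frac14>1$, no valid algorithm guarantees $\lceil H_t\rceil+1$ channels for loads up to $3$. On these inputs the static optimum for the active clients is exactly $\lceil H_t\rceil$. So the bounds also hold against that optimum, which is the benchmark in the main theorem of~\cite{FLMT14}.

\parhead{Peak Load}
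The second input replaces the clients that leave by new clients with the same deadline.

\begin{theorem}
\label{thm:lowpeak}
Let $H>0$, let $m$ be an integer with $0\le m<\lceil eH\rceil$, and let $w_0\ge1$ be an integer. For every valid algorithm there is an input of peak load at most $H$, with all laxities at least $w_0$, on which some slot has more than $m$ transmissions.
\end{theorem}
\begin{proof}
Note that $m<eH$. Let $W$ be large, and label the slots $1,\dots,W+1$ backwards as $W,\dots,1,0$. At the start of the slot labeled $y\ge w_0$, clients of laxity $y$ arrive for as long as the load stays at most $H$. Let $L_y$ be the load in the slot labeled $y$. Then $L_y>H-1/y$ for $y\ge w_0$, so
\begin{equation}\label{eq:weighted}
\sum_{y=1}^W\frac{L_y}y\ \ge\ H\ln W-O(1).
\end{equation}
Here and below, the implied constants do not depend on $W$.

A client of laxity $x$ arrives at label $x$. By validity, it transmits at some label $z$ with $0\le z\le x$. If $z=0$, it contributes at most $1$ to the left side of~\eqref{eq:weighted}. If $z\ge1$, it contributes
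\[
\frac1x\sum_{y=z}^x\frac1y\ \le\ \frac1{xz}+\frac1x\ln\frac xz\ \le\ \frac1{z^2}+\frac1{ez},
\]
where we used $\ln v\le v/e$.

If no slot has more than $m$ transmissions, then at most $m$ clients share each value of $z$. The left side of~\eqref{eq:weighted} is then at most $(m/e)\ln W+O(1)$. Since $m/e<H$, this is impossible for large $W$.
\qed\end{proof}

Theorem~\ref{thm:lowpeak} also shows that log-concavity cannot be dropped from Corollary~\ref{cor:current}. The rule $f(u)=2\max\{1,u^2\}$ satisfies~\eqref{eq:kraft}. It allows two channels at loads up to $1$, whereas $\lceil e\rceil=3$ are necessary.

\end{document}
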